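\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\qv}{\operatorname{v}_2}
\newcommand{\E}{\mathbb E}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Thresholds for the Global Convergence of Sequential and Parallel Coordinate Ascent Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when coordinate ascent variational inference for spike-and-slab regression finds the sparse solution. For a Gaussian design with $p/n\to\kappa$ and a strong signal, each update scheme has a sharp threshold that does not depend on the sparsity. The parallel algorithm becomes accurate in $O(\log^2n)$ iterations from any start of polynomial size if $\kappa<3-2\sqrt2$, and it diverges from zero if $\kappa>3-2\sqrt2$. The sequential algorithm has the same guarantee for all $\kappa<1$. For $\kappa>1$, started at zero in a random order, it selects almost all $p$ variables for $n^{1-o(1)}$ sweeps. When $p$ is polynomially larger than $n$ and the prior is sparse, we find the exact signal-to-noise ratio at which the parallel algorithm begins to diverge. We also prove that the order of the sequential updates can decide between polylogarithmically and polynomially many sweeps.
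\end{abstract}

\noindent\textbf{Keywords:} Gauss--Seidel; global convergence; Jacobi; phase transition; spike-and-slab prior; variational inference

\section{Introduction}

The statistical theory of mean-field inference in sparse regression is largely about the global maximizer of the evidence lower bound (ELBO) \citep{ray}, or about distributions whose ELBO is assumed to be nearly maximal \citep{hzz}. In practice one reports the output of coordinate ascent variational inference (CAVI) \citep{cs}. The objective is not concave, so the two can differ. In the simulations of \citet{ray}, merely changing the order of the updates can spoil the estimate.

General convergence results for CAVI require log-concavity \citep{al,lz}, or else a weak interaction condition that holds globally or near a fixed point \citep{bpy,ccp}. For variable selection, \citet{oym} analyze the iterates in fixed dimension, and \citet{hwl} prove consistency for a different algorithm that solves a full linear system at each step. The closest work is that of \citet{pati}, who extends the comparison of sequential and parallel updates in \citet{ppb} to spike-and-slab regression with $p\le n$. He gives a condition for local stability of a sequential scheme, and shows that the parallel scheme can be locally unstable when every variable is active. The effect of sparsity, the case $p>n$, and the behavior far from a fixed point are left open there.

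In this article we follow the whole trajectory of both algorithms. Table~\ref{tab} shows the outcome when $p$ is proportional to $n$ and the signal is strong. Its two thresholds are those at which the linear Jacobi and Gauss--Seidel iterations stop contracting. We prove that, below them, the nonconvex selection step creates no inaccurate fixed point or cycle. Above them it does not rescue the algorithm, however sparse the truth is. The second fact is the more delicate one for the sequential scheme, whose ELBO keeps increasing while the iterate barely moves. A weak sparse signal, by contrast, is handled by both schemes for every $\kappa$. Thus a stronger signal can make CAVI fail.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& $\kappa<3-2\sqrt2$ & $3-2\sqrt2<\kappa<1$ & $\kappa>1$\\
\midrule
Sequential & succeeds from every start & succeeds from every start & stalls from zero\\
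Parallel & succeeds from every start & diverges from zero & diverges from zero\\
\bottomrule
\end{tabular}
\caption{Behavior for a strong signal when $p/n\to\kappa$ (Theorems~\ref{thm:seq} and~\ref{thm:par}).}
\label{tab}
\end{table}

For $p$ polynomially larger than $n$, Theorem~\ref{thm:high} gives the exact critical signal strength of the parallel scheme. It also proves, for Gaussian slabs, the sensitivity to the update order that \citet{ray} observed, and justifies a version of the prioritized order that they proposed.

\section{Coordinate ascent for spike-and-slab regression}

We observe $Y=X\beta^*+\epsilon$, where $X\in\mathbb R^{n\times p}$ has columns $X_j$ and $\epsilon\sim N(0,I_n)$. The noise variance is known and scaled to one. Under the prior, the coefficients are independent with
\[
\beta_j\sim(1-\pi)\delta_0+\pi N(0,\tau^{-1}),\qquad \pi/(1-\pi)=p^{-A},
\]
for constants $\tau>0$ and $A\ge0$. Let $q=\prod_jq_j$ have mean vector $m$, and put $a_j=\|X_j\|^2+\tau$. Maximizing the ELBO over $q_j$ gives $q_j=(1-\alpha_j)\delta_0+\alpha_jN(\mu_j,a_j^{-1})$, where \citep{cs}
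\[
\mu_j=\frac1{a_j}X_j^\T\Big(Y-\sum_{l\ne j}X_lm_l\Big),\qquad
\logit\alpha_j=\logit\pi+\frac12\log\frac\tau{a_j}+\frac{a_j\mu_j^2}2,\qquad m_j=\alpha_j\mu_j .
\]
We use the standardized variables $x_j=a_j^{1/2}m_j$ and $z_j=a_j^{1/2}\mu_j$. Define
\[
D=\diag(a_j),\qquad Z=XD^{-1/2},\qquad b=Z^\T Y,\qquad M=Z^\T Z+\tau D^{-1}=I+L+L^\T,
\]
with $L$ strictly lower triangular. Then $x_j=\eta_j(z_j)$, where
\[
\eta_j(z)=\frac z{1+\exp\{(\lambda_j^2-z^2)/2\}},\qquad \lambda_j^2=2A\log p+\log(a_j/\tau).
\]
The function $\eta_j$ is a smoothed hard threshold at a level close to $\lambda$, where $\lambda^2=2A\log p+\log(n/\tau)$. We write $\eta$ for the map that applies $\eta_j$ to coordinate $j$.

\subsection{Sequential updates}

Label the coordinates in the order in which they are updated. One sweep is
\begin{equation}\label{eq:seq}
x^{t+1}=\eta(b-Lx^{t+1}-L^\T x^t).
\end{equation}
This is the algorithm of \citet{cs}, which refreshes $\alpha_j$ together with $\mu_j$. The sequential recursion in \citet{pati} has the same fixed points but holds $\alpha$ fixed during a sweep; we do not analyze that variant. The iteration \eqref{eq:seq} is exact coordinate descent on
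\[
F(x)=x^\T Mx-2b^\T x+\sum_jP_j(x_j),\qquad P_j(x)=2\int_0^x\{\eta_j^{-1}(u)-u\}\,du .
\]
By Legendre duality in each factor, $-F/2$ is, up to a constant, the largest ELBO of a product distribution with mean $m$. Minimizers of $F$ therefore correspond to maximizers of the ELBO. We call the nonnegative quantity
\[
F(x)+\|Y\|^2=\|Y-Xm\|^2+\tau\|m\|^2+\sum_jP_j(x_j)
\]
the \emph{energy} of $x$.

\subsection{Parallel updates}

The parallel scheme, which is the one in \citet{pati}, is
\begin{equation}\label{eq:par}
x^{t+1}=\eta\{b-(M-I)x^t\}.
\end{equation}
It need not decrease $F$. The fixed points of both schemes are the stationary points of $F$.

\section{A motivating example}

\citet{pati} reports that the parallel scheme diverges for $n=200$ and $p=50$, with $25$ coefficients equal to one and the others zero. Let $n$ grow with these proportions, let $S$ be the true support, and take $A$ large.

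By Theorem~\ref{thm:seq}(a) and its proof, the ELBO has a unique maximizer, at which $\eta_j'(z_j)\to1\{j\in S\}$ uniformly in $j$. The Jacobian of \eqref{eq:par} there is $-\diag(\eta_j')(M-I)$. Its spectral radius is $\|M_{SS}-I\|+o(1)$, which tends to $2\sqrt{1/8}+1/8\approx0.83$. So the maximizer is locally stable.

Nevertheless, Theorem~\ref{thm:par}(b) shows that the iterates diverge from zero. The unexplained signal lifts the null coordinates above the threshold, and the relevant factor becomes $\|M-I\|\to2\sqrt{1/4}+1/4=1.25$. Linearizing at the optimum cannot detect this failure.

\section{Global stability analysis}

Write $S=\operatorname{supp}(\beta^*)$, $s=|S|$ and $\ell=\log n$, and let $R=\|\beta^*\|^2$ be the signal-to-noise ratio. ``With high probability'' means with probability tending to one. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

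\begin{assumption}\label{ass}
The entries of $X$ are independent $N(0,1)$ variables, independent of $\epsilon$. The vector $\beta^*$ is deterministic, with $\limsup s/n<1$ and $R=O(n)$.
\end{assumption}

Our benchmark is the oracle posterior mean $\beta^\circ$, which vanishes off $S$ and has $\beta^\circ_S=(X_S^\T X_S+\tau I)^{-1}X_S^\T Y$.

\begin{definition}
A scheme \emph{succeeds} from a set of starting points if there are $c,C>0$ such that, with high probability, for every such $m^0$,
\begin{equation}\label{eq:success}
\|m^t-\beta^\circ\|^2\le Cw\ell/n+n^{-c}\qquad\text{for all }t\ge C\ell\log(n+\|m^0\|).
\end{equation}
Here $w$ is the number of $j\in S$ with $|\beta_j^*|\le C(\ell/n)^{1/2}$. The success is \emph{exact} if one can take $c=2$ and, when $w=0$, the iterates converge to the unique global maximizer of the ELBO, which satisfies $\max_j|\alpha_j-1\{j\in S\}|\le p^{-4}$. A scheme \emph{diverges} if, with high probability, $\|m^t\|\to\infty$ geometrically as $t\to\infty$.
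\end{definition}

Since $w\le s$, exact success gives the rate $s\log p/n$ for the computed estimate with no minimum signal condition.

Except in Theorem~\ref{thm:high}(d), the update order does not depend on the data. We call it \emph{uninformative} if its first $\lfloor p/\ell\rfloor$ positions carry at most half of $\|\beta^*\|^2$ and contain at least $cp/\ell$ null coordinates. When $\liminf p/n>1$, a uniformly random order, drawn once, is uninformative with high probability.

\begin{theorem}[Sequential scheme]\label{thm:seq}
Let Assumption~\ref{ass} hold and $p/n\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\kappa<1$, the sequential scheme succeeds from all starting points.
\item[(b)] Let $\kappa>1$, $R\ge\ell^{30}$ and $m^0=0$, and let the order be uninformative. With high probability, there are at least $p-n/\ell^4$ coordinates $j$ such that
\[
\alpha_j^t\ge1-1/n\qquad\text{for all }C\ell\le t\le n/\ell^{14},
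\]
and $\|m^t-\beta^*\|^2\ge cR/\ell^{18}$ for all these $t$.
\item[(c)] For every $\kappa$ there is $c>0$ such that the scheme succeeds from zero if $s\le cn$ and $R\le c\ell$.
\end{enumerate}
The success in (a) and (c) is exact when $A$ exceeds a constant $A_0(\kappa)$.
\end{theorem}

\begin{remark}\label{rem:alg}
The failure in (b) is due to the algorithm and not to the variational family. If $s\le cn$, $A\ge A_0(\kappa)$ and $w=0$, then the ELBO maximizer selects exactly $S$, for every $\kappa$ and every $R=O(n)$. This is shown in Appendix~\ref{app:seq}.
\end{remark}

In (b), the first sweeps interpolate the data using nearly all the variables. A few coordinates land below the threshold and are removed. Each removal perturbs the other coordinates, and one must rule out a slow cascade of removals. The decrease of $F$ controls only the sum of the squared steps, which allows a displacement growing like $\sqrt t$. To improve on this, we show that the linear response to the removals is nearly diagonal on small sets of coordinates. Since thresholding always pushes toward zero, this gives a closed inequality for the $2$-variation of the whole trajectory.

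\begin{theorem}[Parallel scheme]\label{thm:par}
Let Assumption~\ref{ass} hold and $p/n\to\kappa\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $\kappa<3-2\sqrt2$, the parallel scheme succeeds from all starting points.
\item[(b)] If $\kappa>3-2\sqrt2$, there is $C>0$ such that it diverges from zero whenever $R\ge C\ell$.
\item[(c)] For every $\kappa$ there is $c>0$ such that it succeeds from zero if $s\le cn$ and $R\le c\ell$.
\end{enumerate}
The success in (a) and (c) is exact when $A\ge A_0(\kappa)$.
\end{theorem}

\begin{remark}
\citet{pati} asks whether sparsity stabilizes the parallel scheme. For a run started at zero, it helps only through $R$. With unit coefficients $R=s$, so for $\kappa>3-2\sqrt2$ the largest sparsity that the scheme tolerates is of order $\log n$.
\end{remark}

We next let $p$ be much larger than $n$.

\begin{theorem}[High dimensions]\label{thm:high}
Let Assumption~\ref{ass} hold, with $\log p/\log n\to\gamma\in(1,\infty)$, $s\log p=o(n)$, $R=o(n)$ and $m^0=0$. Put
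\[
\Lambda=\frac{2A\gamma+1}{2(\gamma-1)}.
\]
There are absolute constants $A_0,c_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] The parallel scheme diverges if $\liminf(1+R)>\Lambda$. It succeeds exactly if $\limsup(1+R)<\Lambda$ and $A\ge A_0$.
\item[(b)] If $A\ge A_0$ and $1+R\le c_0\Lambda\log A$, the sequential scheme succeeds exactly in any given order.
\item[(c)] In an uninformative order, the sequential scheme satisfies $\|m^t-\beta^*\|^2\ge R/8$ for all $t\le cR/\ell^3$, with high probability.
\item[(d)] If $A\ge A_0$ and $Rs\log p=o(n)$, the sequential scheme succeeds exactly when the coordinates are updated in decreasing order of $|X_j^\T Y|/a_j^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For large $A$, parts (a) and (b) separate the two schemes. Part (d) uses the prioritized order of \citet{ray}, with marginal regression as the preliminary estimator. For example, take $s=n^{2/5}$ unit coefficients and $A\ge A_0$. The parallel scheme diverges. The sequential scheme needs at least $n^{2/5-o(1)}$ sweeps in a random order, and $O(\log^2n)$ sweeps in the prioritized order.
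\end{remark}

\section{Discussion}

All the failures above have the same cause. The threshold $\lambda$ is calibrated to the noise, whereas the early residuals are dominated by unexplained signal. This is consistent with the use of decreasing thresholds in nonconvex penalized regression \citep{zlz}. Our results concern fixed hyperparameters, and re-estimating the noise variance during the run may change the picture.

We have not optimized $A_0$, $c_0$ or the powers of $\ell$. For the sequential scheme in an uninformative order, the range $c\ell<R<\ell^{30}$ is open when $\kappa>1$, as is the range between parts (b) and (c) of Theorem~\ref{thm:high}. Our lower bounds for that scheme concern the number of sweeps and do not identify its eventual limit. Shrinkage by the slab acts over about $n/\tau$ sweeps, and what happens after that time is a separate question.

\appendix

\section{Proof of Theorem \ref{thm:seq}}\label{app:seq}

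The propositions and lemmas used below are stated and proved in Appendix~\ref{app:aux}. Throughout the appendices we work on the events of Lemma~\ref{lem:random} and write
\[
\theta=D^{1/2}\beta^\circ,\quad \xi=b-M\theta,\quad h=x-\theta,\quad g=\eta^{-1}(x)-x,\quad
\nu=e^{-\lambda^2/4},\quad \psi(u)=\min(\lambda|u|,\lambda^2).
\]
Note that $\xi_S=0$. For a matrix $B$, let $\|B\|_{(k)}$ be the supremum of $|u^\T Bv|$ over $k$-sparse unit vectors. For a vector, let $|u|_k=\|u\|+\|u\|_1/\sqrt k$. Sorting the entries of $u$ by size writes it as a sum of $k$-sparse vectors whose norms add up to at most $|u|_k$. Hence $|u^\T Bv|\le\|B\|_{(k)}|u|_k|v|_k$.

Lemma~\ref{lem:scalar}(c), and the fact that $\beta^\circ$ minimizes the ridge criterion on $S$, give
\begin{equation}\label{eq:energy}
\sum_j\psi(x_j)\le8\{F(x)+\|Y\|^2\}+8p\lambda\nu,\qquad
F(\theta)+\|Y\|^2\le\|\epsilon\|^2+\tau R+4s\lambda^2 .
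\end{equation}

\subsection*{Parts (a) and (c)}

For (a), apply Proposition~\ref{prop:seq} with $k=p$. Hypothesis \eqref{eq:sub} is automatic because $\psi\le\lambda^2$. Since $\|M-X^\T X/n\|\to0$, we may take $\phi=(1-\sqrt\kappa)^2/2$, and Lemma~\ref{lem:random}(c) bounds $\|L\|$. By Lemma~\ref{lem:random}(b), the number of exceptional coordinates satisfies $\bar w\le w+p^{1-c}$. Also $p\nu\le Cn^{3/4}$, and $F(x^0)-F(\theta)$ is at most polynomial in $n+\|m^0\|$. Dividing \eqref{eq:rate} by $\min_ja_j$ gives \eqref{eq:success}.

For large $A$, no null coordinate is exceptional and $\lambda^2\ge16\log(2p)$. Exact success then follows from the last assertion of the proposition. We use this passage from the propositions to \eqref{eq:success} below without further comment.

For (c), let $k=\lfloor c_1n\rfloor$, with $c_1$ so small that Lemma~\ref{lem:random}(c) gives
\begin{equation}\label{eq:rip}
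\|M-I\|_{(7k)}\le2\|L\|_{(7k)}\le1/30 .
\end{equation}
Take $\phi=1/2$. The energy at zero is $\|Y\|^2\le2n(1+R)$, so \eqref{eq:energy} gives \eqref{eq:sub} when $R\le c\ell$. This proves (c). For any $R=O(n)$, the energy at $\theta$ is at most $Cn+4s\lambda^2$. So \eqref{eq:sub} also holds with $x^0=\theta$ when $s\le cn$, which proves Remark~\ref{rem:alg}.

\subsection*{Part (b)}

Put $k=\lfloor n/\ell^4\rfloor$, $N=\lfloor n/\ell^{14}\rfloor$ and $\Theta=\sqrt R/\ell^9$. Then $\Theta\ge\ell^6$, while $\lambda^2\asymp\ell$.

\medskip\noindent\emph{Step 1: a forced linear iteration.}
Let $V$ have columns $V_j=X_j/\|X_j\|$. Put $\bar x_j=\|X_j\|m_j$ and $r=Y-V\bar x$. Let $K$ be the lower triangular part of $V^\T V$, including its unit diagonal. With $c_j=\|X_j\|/a_j^{1/2}$, an update sets $\bar x_j$ to its least squares value $z_j/c_j$ minus $g_j/c_j+\tau\bar x_j/\|X_j\|^2$, evaluated at the new state. Call the part $(g_j/c_j)1\{|z_j|<2\lambda\}$ of this correction $f_j$, and call the rest $\rho_j$. With $\Delta^t=\bar x^{t+1}-\bar x^t$,
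\begin{equation}\label{eq:forced}
K\Delta^t=V^\T r^t-f^t-\rho^t,\qquad r^{t+1}=\Pi r^t+VK^{-1}(f^t+\rho^t),
\end{equation}
where
\[
\Pi=I-VK^{-1}V^\T=(I-V_pV_p^\T)\cdots(I-V_1V_1^\T).
\]
By Lemma~\ref{lem:scalar}, $|f_j^t|\le3\lambda$. If $f_j^t\ne0$, it has the sign of $\bar x_j^{t+1}$, and $|\bar x_j^{t+1}|\le2\lambda$. Since $\nu^4\le\tau/n$, we also have $\|\rho^t\|\le C\|\bar x^{t+1}\|/n$.

Let $\mathcal G$ be the event that $n/2\le\|X_j\|^2\le2n$ for all $j$, that $\|V\|,\|K\|\le C$, and that $V$ with any one column deleted has $n$th singular value at least $c$. As $\kappa>1$, it has high probability by \eqref{eq:sv} and Lemma~\ref{lem:random}(c). From $K+K^\T=I+V^\T V$ we get $\|K^{-1}\|\le2$. Pythagoras' theorem, applied to each projection, gives $\|u\|^2-\|\Pi u\|^2=\|K^{-1}V^\T u\|^2$. Thus $\|\Pi\|\le1-c$ on $\mathcal G$, and the same holds when any one projection is omitted. In particular,
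\[
H=K^{-1}V^\T(I-\Pi)^{-1},\qquad Q=(I-HV)K^{-1}
\]
have bounded norms. They satisfy $VH=I$, $VQ=0$ and $QV^\T=0$. Hence $\chi^t=\bar x^t+Hr^t$ obeys
\begin{equation}\label{eq:chi}
\chi^{t+1}-\chi^t=(I-HV)\Delta^t=-Q(f^t+\rho^t),\qquad \chi^0=HY .
\end{equation}

\medskip\noindent\emph{Step 2: $Q$ is nearly diagonal on small sets.}
Let $e_j$ be a coordinate vector. The vector $KQe_j-e_j$ lies in the range of $V^\T$, to which $Qe_j$ is orthogonal. Therefore
\[
Q_{jj}=(Qe_j)^\T KQe_j=\tfrac12\|Qe_j\|^2,\qquad
\|KQe_j\|^2\ge\inf_u\|e_j-V^\T u\|^2 .
\]
On $\mathcal G$ we have $\|e_j-V^\T u\|^2\ge(1-\|u\|)_+^2+c\|u\|^2$, so $Q_{jj}\ge c$.

Changing the signs of columns of $X$ preserves $\mathcal G$ and conjugates $Q$ by the corresponding diagonal sign matrix. So $\bar Q=\E(Q\mid\mathcal G)$ is diagonal, with entries in $[c,C]$.

On $\mathcal G$, the maps $X\mapsto V$ and $X\mapsto K$ are $Cn^{-1/2}$-Lipschitz in Frobenius norm. All the inverses defining $Q$ are bounded, so $X\mapsto u^\T Qv$ is $Cn^{-1/2}$-Lipschitz on $\mathcal G$ for unit $u,v$. Extend this function to all $X$ with the same constant. Its mean differs from its conditional mean given $\mathcal G$ by $O(n^{-1/2})$. Gaussian concentration then gives $\mathbb P\{|u^\T(Q-\bar Q)v|>\delta,\ \mathcal G\}\le Ce^{-cn\delta^2}$. A union bound over $1/4$-nets of the $k$-sparse unit vectors shows that, with high probability,
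\begin{equation}\label{eq:diag}
\|Q-\bar Q\|_{(k)}^2\le Ck\log(ep/k)/n=o(\ell^{-3}).
\end{equation}

\medskip\noindent\emph{Step 3: few entries of $\chi^0$ are small.}
Write $\Pi=\Pi_{>j}(I-V_jV_j^\T)\Pi_{<j}$. Put $y_j=\Pi_{<j}Y$ and $y_{p+1}=\Pi Y$. For $j\le p/\ell$, the norm of $y_j$ is at least the distance from $Y$ to the span of the first $\lfloor p/\ell\rfloor$ columns. The other columns carry at least half of $R$ and are independent of that span. So, with high probability, $\|y_j\|^2\ge nR/3$ for all these $j$.

Condition on $(X_S,\epsilon)$. Let $O$ project onto the orthogonal complement of the columns of $X_S$; its rank is at least $cn$. For $j\in S$ we have $Oy_{j+1}=Oy_j$. For $j\notin S$, the vector $V_j$ is uniform on the sphere and independent of the past, and
\[
\|Oy_{j+1}\|^2=\|Oy_j\|^2-2(V_j^\T y_j)(V_j^\T Oy_j)+(V_j^\T y_j)^2\|OV_j\|^2 .
\]
The conditional mean of this quantity is at least $(1-2/n)\|Oy_j\|^2+c\|y_j\|^2/n$. Its conditional variance is at most $C\|Y\|^4/n^2$. Unrolling the recursion and using $(1-2/n)^p\ge c$, we find that with high probability
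\begin{equation}\label{eq:PiY}
\|\Pi Y\|^2\ge\frac cn\sum_{j\notin S}\|y_j\|^2-O_P(\|Y\|^2/\sqrt n)\ge cnR/\ell .
\end{equation}

Now put $u_1=(I-\Pi)^{-1}Y$ and $u_{j+1}=(I-V_jV_j^\T)u_j$. Then $\chi_j^0=V_j^\T u_j$. Since $(I-\Pi)u_{p+1}=\Pi Y$, we have $\|u_j\|\ge\|u_{p+1}\|\ge\|\Pi Y\|/2$. The identity $Y=u_1-\Pi_{>j}(\Pi_{<j}u_1-\chi_j^0V_j)$ gives
\[
u_j=T_j(Y-\chi_j^0\,\Pi_{>j}V_j),\qquad T_j=\Pi_{<j}(I-\Pi_{>j}\Pi_{<j})^{-1}.
\]
Here $\|T_j\|\le C$ on $\mathcal G$. Neither $T_j$ nor $Y_{-j}=Y-\beta_j^*X_j$ involves $X_j$.

All but $\ell^2$ indices satisfy $(\beta_j^*)^2\le R/\ell^2$. Suppose that such an index has $|\chi_j^0|\le2\Theta$. Taking norms in the last display and using \eqref{eq:PiY} gives $\|T_jY_{-j}\|\ge c(nR/\ell)^{1/2}$. Taking the inner product with $X_j$ gives
\[
|X_j^\T T_jY_{-j}+\beta_j^*X_j^\T T_jX_j|\le C\sqrt n\,\Theta\le C\ell^{-17/2}\|T_jY_{-j}\| .
\]
Given everything except $X_j$, the expression inside the absolute value is a quadratic polynomial in $X_j$ with $L^2$ norm at least $\|T_jY_{-j}\|$. By \citet{cw}, a nonzero polynomial $G$ of degree at most two in a Gaussian vector satisfies $\mathbb P(|G|\le\delta\|G\|_{L^2})\le C\delta^{1/2}$, with $C$ absolute. The event thus has probability at most $C\ell^{-17/4}$. By Markov's inequality, with high probability,
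\begin{equation}\label{eq:few}
\#\{j:|\chi_j^0|\le2\Theta\}\le k/2 .
\end{equation}
The rest of the proof is deterministic.

\medskip\noindent\emph{Step 4: the first sweeps.}
The energy decreases, so $\tau\|m^t\|^2\le\|Y\|^2\le Cn^2$. Hence $\|f^t+\rho^t\|\le C\lambda\sqrt n$ for all $t$. By \eqref{eq:forced}, $\|r^t\|^2\le Cn\ell$ for $t\ge t_0=\lceil C\ell\rceil$. By \eqref{eq:chi},
\begin{equation}\label{eq:base}
\|\bar x^{t_0}-\chi^0\|^2\le Cn\ell^3 .
\end{equation}
As $\|\chi^0\|^2\le CnR$, the energy at time $t_0$ is at most $Cn\ell$. The descent inequality \eqref{eq:descent} then yields
\begin{equation}\label{eq:steps}
\sum_{t\ge t_0}\|\Delta^t\|^2\le Cn\ell^2 .
\end{equation}

\medskip\noindent\emph{Step 5: there is no cascade.}
We prove by induction on $T\in[t_0,N]$ that
\begin{equation}\label{eq:ind}
\mathcal D_T:=\sum_j\max_{t_0\le t\le T}(\bar x_j^t-\chi_j^0)^2\le k\Theta^2/2 .
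\end{equation}
Since $k\Theta^2\asymp nR/\ell^{22}\ge n\ell^8$, the case $T=t_0$ follows from \eqref{eq:base}.

Assume \eqref{eq:ind} for $T$. By \eqref{eq:few}, there is a set $B$ of size at most $k$ such that
\begin{equation}\label{eq:large}
|\bar x_j^t|\ge\Theta\qquad(j\notin B,\ t_0\le t\le T).
\end{equation}
For $t_0\le t<T$, the force $f^t$ is therefore supported on $B$. Also $\|\bar x^{t+1}\|^2\le CnR$, so $\|\rho^t\|^2\le CR/n$. By \eqref{eq:diag} and \eqref{eq:chi},
\[
\|f^t\|\le C\|Qf^t\|\le C(\|\Delta^t\|+\|\rho^t\|).
\]
The first equation in \eqref{eq:forced} gives the same bound for $\|r^t\|$. With \eqref{eq:steps}, it follows that $\sum_{t=t_0}^T\|r^t\|^2\le Cn\ell^2$.

For a sequence $y$ on $[t_0,T]$, define its $2$-variation by $\qv(y)^2=\sup\sum_i\|y(t_{i+1})-y(t_i)\|^2$, where the supremum is over increasing sequences of times. Let $[y]^2$ be the sum of the squared increments of $y$ over all dyadic intervals $[t_0+a2^i,t_0+(a+1)2^i]\subseteq[t_0,T]$. There are $O(\ell)$ dyadic scales, and each interval is a disjoint union of $O(\ell)$ dyadic ones. As in the Rademacher--Menshov inequality, this gives
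\begin{equation}\label{eq:RM}
[y]^2\le C\ell\,\qv(y)^2,\qquad \qv(y)^2\le C\ell\,[y]^2 .
\end{equation}
For vector sequences, $[y]^2=\sum_j[y_j]^2$.

Put $\Phi(t)=\sum_{t_0\le i<t}f^i$ and $d(t)=-Hr^t-Q\sum_{t_0\le i<t}\rho^i$. By \eqref{eq:chi} and the bounds on $r^t$ and $\rho^t$,
\[
\bar x^t=\chi^{t_0}-Q\Phi(t)+d(t),\qquad [d]^2\le C\mathcal M,\qquad \mathcal M:=n\ell^3+N^2R/n .
\]
Write $\bar x_j=\omega_j-\bar Q_{jj}\Phi_j$, where $\omega=\chi^{t_0}-(Q-\bar Q)\Phi+d$. By the sign property of $f$, Lemma~\ref{lem:path} applies to each $j\in B$ with $W=C\lambda$. Summing over $B$ and using \eqref{eq:RM} twice, we obtain
\[
[\Phi]^2\le C\ell^3\big(k\lambda^2+[\omega_B]^2\big)
\le C\ell^3\big(\mathcal M+\|Q-\bar Q\|_{(k)}^2[\Phi]^2\big).
\]
By \eqref{eq:diag}, the last term can be absorbed on the left. So $[\Phi]^2\le C\ell^3\mathcal M$, and therefore $[\bar x]^2\le C\ell^3\mathcal M$. Applying \eqref{eq:RM} to each coordinate and using \eqref{eq:base},
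\[
\mathcal D_T\le C\ell^4\mathcal M\le C(n\ell^7+nR/\ell^{24})=o(k\Theta^2),
\]
uniformly in $T$. Finally $\mathcal D_{T+1}^{1/2}\le\mathcal D_T^{1/2}+\|\Delta^T\|$, so \eqref{eq:steps} gives \eqref{eq:ind} for $T+1$.

Thus \eqref{eq:large} holds with $T=N$. For $j\notin B$ we have $|z_j^t|\ge\Theta\ge\ell^6$, and hence $\alpha_j^t\ge1-1/n$. At least $p-s-k\ge cn$ of these coordinates are null, so $\|m^t-\beta^*\|^2\ge c\Theta^2=cR/\ell^{18}$. \qed

\section{Proof of Theorem \ref{thm:par}}

\emph{Part (a).}
We use the doubling device known for synchronous threshold networks \citep{bg}. Put
\[
\widetilde M=\begin{pmatrix}I&M-I\\M-I&I\end{pmatrix},\qquad
\tilde b=(b,b),\qquad \tilde\theta=(\theta,\theta).
\]
Started at $(x^0,x^0)$, the sequential iteration for $(\widetilde M,\tilde b)$ is after $t$ sweeps at the pair $(x^{2t-1},x^{2t})$ of parallel iterates. Moreover $\tilde b-\widetilde M\tilde\theta=(\xi,\xi)$.

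We have $\|M-I\|\to2\sqrt\kappa+\kappa$, which is less than one exactly when $\kappa<3-2\sqrt2$. The smallest eigenvalue of $\widetilde M$ is $1-\|M-I\|$, and its strictly lower triangular part has norm $\|M-I\|$. So Proposition~\ref{prop:seq} applies with $k=2p$ and gives \eqref{eq:success}. When $A$ is large and $w=0$, it also shows that the doubled system has just one fixed point, to which the iterates converge. This point must be $(x^*,x^*)$, where $x^*$ is the minimizer of $F$ from Theorem~\ref{thm:seq}(a).

\medskip\noindent\emph{Part (b).}
The iteration \eqref{eq:par} can be written as
\begin{equation}\label{eq:lin}
h^{t+1}=-(M-I)h^t+\xi-g^{t+1},\qquad \|\xi-g^{t+1}\|\le C\lambda\sqrt p .
\end{equation}
Choose $\delta>0$ with $2+2\delta<(1+\sqrt\kappa)^2$. Let $\mathcal P$ be the spectral projection of $M$ on $[2+2\delta,\infty)$. Then
\[
\|\mathcal Ph^{t+1}\|\ge(1+2\delta)\|\mathcal Ph^t\|-C\lambda\sqrt p .
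\]
Since $h^0=-\theta$, the norm $\|\mathcal Ph^t\|$ grows by a factor $1+\delta$ at every step if $\|\mathcal P\theta\|\ge C\lambda\sqrt p/\delta$. It therefore suffices to show that $\|\mathcal P\theta\|^2\ge cnR$.

Take a continuous function $0\le\varphi\le1_{[2+2\delta,\infty)}$ with positive integral under the Marchenko--Pastur law. We have $\|\varphi(M)-\varphi(X^\T X/n)\|\to0$. By rotation invariance, $\beta^{*\T}\varphi(X^\T X/n)\beta^*/R$ converges in probability to that integral. Hence $\|\mathcal P\beta^*\|^2\ge cR$. Lemma~\ref{lem:random} gives $\|\theta-\sqrt n\beta^*\|=o(\sqrt{nR})$, and the claim follows.

\medskip\noindent\emph{Part (c).}
Take $k$ as in \eqref{eq:rip}. If $s\le cn$ and $R\le c\ell$, then $|h^0|_k^2\le4\|\theta\|^2\le16nR+Cn\le k\lambda^2$. So Proposition~\ref{prop:par} applies. The fixed point needed in its last assertion is the global minimizer of $F$, by Proposition~\ref{prop:seq} started at $\theta$. \qed

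\section{Proof of Theorem \ref{thm:high}}

Note that $\lambda^2/\{2\log(p/n)\}\to\Lambda$. For $j\notin S$, the variables $W_j=X_j^\T Y/\|Y\|$ are independent $N(0,1)$, and $b_j^2=(1+o(1))(1+R)W_j^2$ uniformly in $j$.

Except in (b), let $k=\lfloor c_1n/\log p\rfloor$, with $c_1$ an absolute constant so small that \eqref{eq:rip} holds for all orders at once. If $A_0$ is large, then $p\lambda\nu\to0$ and $k\lambda^2\ge17n$. By \eqref{eq:energy}, Proposition~\ref{prop:seq} then applies from every point of energy at most $2n$. The point $\theta$ has energy at most $(1+o(1))n$.

\medskip\noindent\emph{Part (a), success.}
The first iterate is $x^1=\eta(b)$. Choose $v$ with $\limsup(1+R)<v<\Lambda$. Since $v>1$, for $j\notin S$ we have
\[
\alpha_j^1\le\exp\{(b_j^2-\lambda_j^2)/(2v)\}\le Ce^{-\lambda^2/(2v)}e^{(1-c)W_j^2/2}.
\]
The last factor has finite mean, and $pe^{-\lambda^2/(2v)}=n^{1-(\gamma-1)(\Lambda/v-1)+o(1)}$. So $\sum_{j\notin S}\alpha_j^1\le n^{1-c}$ with high probability. As $\max_{j\notin S}b_j^2\le C\ell$, this gives $|h^1_{S^c}|_k=o(\sqrt n)$.

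On $S$ we have $h_S^1=(M_{SS}-I)\theta_S-g_S^1$. Here $\|M_{SS}-I\|\to0$, $\|\theta\|=O(\sqrt n)$ and $\|g_S^1\|\le2\lambda\sqrt s=o(\sqrt n)$. Hence $|h^1|_k=o(\lambda\sqrt k)$, and Proposition~\ref{prop:par} applies from $x^1$. The fixed point in its last assertion is again supplied by Proposition~\ref{prop:seq}.

\medskip\noindent\emph{Part (a), divergence.}
If $\liminf(1+R)>\Lambda$, there is $\delta\in(0,1)$ such that $W_j^2\ge2(1-\delta)\log(p/n)$ implies $b_j^2\ge\lambda_j^2$, and hence $\alpha_j^1\ge1/2$. With high probability, at least $n^{1+c}$ null coordinates have this property. Therefore
\[
J:=b^\T x^1=\sum_j\alpha_j^1b_j^2\ge(1+R)n^{1+c}.
\]
We have $\|x^1\|^2\le J$ and $\|Zx^1\|^2\ge J^2/\|Y\|^2\ge Jn^c/2$. Both $\|\theta\|^2$ and $\|Z\theta\|^2$ are at most $Cn(1+R)=o(J)$. It follows that $(h^1)^\T(M-I)h^1\ge J$ for large $n$.

By \eqref{eq:sv}, $M-I$ has $n$ eigenvalues in $[p/(2n),2p/n]$, and its other eigenvalues are negative. Let $\mathcal P$ project onto the former. Then $\|\mathcal Ph^1\|^2\ge nJ/(2p)$, so $(p/n)\|\mathcal Ph^1\|\ge(pn^c/2)^{1/2}$, which dominates $\lambda\sqrt p$. By \eqref{eq:lin}, $\|\mathcal Ph^t\|$ grows by a factor of at least $p/(4n)$ at every later step.

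\medskip\noindent\emph{Part (b).}
Let $c_0=1/200$ and $k=\lceil9c_0n\Lambda\log A/\lambda^2\rceil$. By \eqref{eq:energy}, hypothesis \eqref{eq:sub} holds with $x^0=0$. For large $n$,
\[
7k\log\{ep/(7k)\}/n\le32c_0\log A .
\]
Lemma~\ref{lem:random}(c) bounds $\|L\|_{(k)}$. By Lemma~\ref{lem:random}(d) we may take $\phi=cA^{-64c_0}\ge cA^{-1/3}$, with $c$ absolute. Then $\zeta\lambda\ge cA^{1/6}(\log p)^{1/2}$, which exceeds $\|\xi\|_\infty$ for $A\ge A_0$. So no null coordinate is exceptional, and Proposition~\ref{prop:seq} applies.

\medskip\noindent\emph{Part (c).}
Let $r_j$ be the residual just before coordinate $j$ is first updated. Then $z_j=Z_j^\T r_j$ and $r_{j+1}=r_j-Z_jx_j$, so
\[
\|r_{j+1}\|^2\le\|r_j\|^2-z_j^2+g_j^2\le\|r_j\|^2-x_j^2 .
\]
In particular, $\|x\|^2\le\|Y\|^2$ throughout the first sweep. The bound $g_j^2\le|\lambda_j^2|+1$ holds for every $X$, so $\E g_j^2\le C\ell$. For $j\notin S$, the column $X_j$ is independent of $r_j$, and hence
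\[
\E\|r_{j+1}\|^2\le\{1-1/(2n)\}\E\|r_j\|^2+C\ell .
\]
After $j_1=\lceil5n\ell\rceil$ updates, the squared residual therefore has mean at most $Cn\ell$. Only $j_1$ coordinates are nonzero at this moment, so the energy is at most $Cn\ell^2$ with high probability.

By \eqref{eq:descent}, the squares of all later coordinate moves add up to at most $Cn\ell^3$. The Cauchy--Schwarz inequality gives $\sum_{j>j_1}(m_j^t)^2\le Ct\ell^3$, which is at most $R/8$ for $t\le cR/\ell^3$. On the other hand $j_1\le p/\ell$, so $\sum_{j>j_1}(\beta_j^*)^2\ge R/2$. The triangle inequality completes the proof.

\medskip\noindent\emph{Part (d).}
The order begins with $S_1=\{j\in S:|b_j|>\max_{l\notin S}|b_l|\}$, and $b_j^2\le C(1+R)\ell$ off $S_1$. Let $x$ be the state once $S_1$ has been updated in the first sweep. It vanishes off $S_1$ and satisfies $x=b-Lx-g$ on $S_1$. Lemma~\ref{lem:random}(c) gives $\|L\|_{(s)}\le\delta:=C(s\ell/n)^{1/2}$ for all orders. Hence
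\[
\|x_S-b_S\|\le\delta\|x\|+C\{(1+R)s\ell\}^{1/2},\qquad \|b_S-\theta_S\|\le2\delta\|\theta\| .
\]
Since $\delta\to0$ and $\|\theta\|^2\le Cn(1+R)$, we get $\|x-\theta\|^2\le C(1+R)s\ell=o(n)$. As $x-\theta$ is supported on $S$,
\[
F(x)-F(\theta)\le2\|x-\theta\|^2+4s\lambda^2=o(n).
\]
So the energy is at most $2n$ from then on, and Proposition~\ref{prop:seq} applies from $x^1$. \qed

\section{Auxiliary results}\label{app:aux}

Lemma~\ref{lem:scalar} and the two propositions are deterministic. They assume that $p$ and $\lambda$ are large and that $|\lambda_j^2-\lambda^2|\le1$ for all $j$.

\begin{lemma}\label{lem:scalar}
Let $x=\eta_j(z)$ and $g=z-x$.
\begin{enumerate}
\item[(a)] $\eta_j$ is an odd increasing bijection, $x$ and $g$ have the sign of $z$, and $|g|\le2\lambda$.
\item[(b)] If $|z|\le\lambda/2$, then $|x|\le\nu$ and $\eta_j'(z)\le\nu$. If $|z|\ge2\lambda$, then $|g|\le\nu^4$ and $|\eta_j'(z)-1|\le\nu$.
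\item[(c)] $\psi(x)/8-\lambda\nu\le P_j(x)\le4\psi(x)$. If $|x|\le\lambda/4$, then $xg$ and $P_j(x)$ are both at least $\lambda(|x|-\nu)/4$. If $|x|\ge2\lambda$, then $0\le P_j(\infty)-P_j(x)\le\nu$.
\item[(d)] An update that moves coordinate $j$ from $x_j$ to $x_j^+$ lowers $F$ by at least
\begin{equation}\label{eq:descent}
\frac{c(x_j^+-x_j)^2}{\psi(x_j)+\psi(x_j^+)+\nu}\ \ge\ \frac{c(x_j^+-x_j)^2}{3\lambda^2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=\alpha z$. Then $\alpha\le e^{(z^2-\lambda_j^2)/2}$, $1-\alpha\le e^{(\lambda_j^2-z^2)/2}$ and $\eta_j'=\alpha+z^2\alpha(1-\alpha)$. These give (a) and (b).

For (c), we have $P_j'(x)=2g$ and $P_j(\infty)=2\int_0^\infty g\,dz=2\log(1+e^{\lambda_j^2/2})\le2\lambda^2$, which gives the upper bound. If $\nu<|x|\le\lambda/4$, then $|z|>\lambda/2$ by (b), so $|g|\ge\lambda/4$. This gives the lower bounds. For $|x|\ge2\lambda$, we have $P_j(\infty)-P_j(x)\le4\int_{2\lambda}^\infty g\,dz\le\nu$.

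For (d), note that $\eta_j'(z)\le C\{\psi(x)+\nu\}$. Indeed $\eta_j'(z)\le2|xz|$ when $\lambda/2\le|z|\le2\lambda$, and (b) covers the other cases. As a function of one coordinate, $F$ has second derivative $2/\eta_j'$ and is minimized at $x_j^+$. Taylor's formula gives \eqref{eq:descent}.
\end{proof}

In the next two results, $M=I+L+L^\T$ is any positive semidefinite matrix with unit diagonal. The vector $\theta$ is supported on $S$, and $\xi=b-M\theta$ satisfies $\xi_S=0$ and $\|\xi\|_\infty\le4\lambda$. Given $\phi\in(0,1]$, put $\zeta=\phi/512$. Call $j$ \emph{exceptional} if $j\in S$ and $|\theta_j|<\lambda/\zeta$, or if $j\notin S$ and $|\xi_j|>\zeta\lambda$. Let $\bar w$ be the number of exceptional coordinates.

\begin{proposition}\label{prop:seq}
Let $\max(s,p\nu)\le k\le p$ and $\|L\|_{(k)}\le\Gamma$, and let $u^\T Mu\ge\phi\|u\|^2$ for all $7k$-sparse $u$. Suppose that
\begin{equation}\label{eq:sub}
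\sum_j\psi(x_j)\le k\lambda^2\qquad\text{whenever }F(x)\le F(x^0).
\end{equation}
Then, with $C=C(\phi,\Gamma)$, the sequential iterates satisfy
\begin{equation}\label{eq:rate}
\|x^t-\theta\|^2\le Ce^{-t/(C\lambda^2)}\{F(x^0)-F(\theta)\}_++C\lambda^2(\bar w+p\nu).
\end{equation}
If $\bar w=0$ and $\lambda^2\ge16\log p$, then $\{F\le F(x^0)\}$ contains exactly one fixed point $x^*$. It is the global minimizer of $F$ and the limit of the iterates. It satisfies $\|x^*-\theta\|_1\le1$ and $|\alpha_j-1\{j\in S\}|\le\nu$ for all $j$.
\end{proposition}

The proof tests approximate stationarity against the error vector, as in \citet{lw}, and combines this with an error bound argument in the manner of \citet{lt}. The concavity of $P_j$ can exceed the curvature of the loss here. We handle small coordinates by Maurey's sampling argument; see \citet{oli} for a related use.

\begin{proof}
Let $F(x)\le F(x^0)$. Put
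\[
U=\{j\notin S:|x_j|\le\lambda/4\},\qquad
\mathcal E=\|h\|^2+\lambda\|h_U\|_1,\qquad \mathcal E_0=\lambda^2(\bar w+p\nu).
\]
By \eqref{eq:sub}, $|U^c|\le5k$ and $\|h_U\|_1\le k\lambda$. In particular $|h|_k^2\le C\mathcal E$.

Define a random vector $\tilde h$ that equals $h$ off $U$. Independently for $j\in U$, let $\tilde h_j=\lambda\operatorname{sign}(h_j)$ with probability $|h_j|/\lambda$, and let $\tilde h_j=0$ otherwise. By Markov's inequality, $\tilde h$ is $7k$-sparse with probability at least $1/2$. Hence
\[
\tfrac12\phi\|h_{U^c}\|^2\le\E\,\tilde h^\T M\tilde h\le h^\T Mh+\lambda\|h_U\|_1 .
\]
Since $\|h_U\|^2\le\lambda\|h_U\|_1/4$, it follows that
\begin{equation}\label{eq:maurey}
h^\T Mh+\lambda\|h_U\|_1/4\ge\phi\mathcal E/16 .
\end{equation}

We have $\lambda|h_j|\le4h_j^2$ off $U\cup S$. On exceptional coordinates we use $4\lambda|h_j|\le4\zeta h_j^2+\lambda^2/\zeta$. Together these give $|\xi^\T h|\le4\zeta\mathcal E+C\mathcal E_0$.

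Consider a non-exceptional $j\in S$. If $|x_j|\ge2\lambda$, then $|g_j|$ and $|P_j(x_j)-P_j(\theta_j)|$ are at most $\nu$. Otherwise $\lambda\le2\zeta|h_j|$. In that case, and for exceptional $j$, we use $|g_j|\le2\lambda$ and $0\le P_j\le4\lambda^2$. We obtain
\[
\sum_{j\in S}\big\{|h_jg_j|+|P_j(x_j)-P_j(\theta_j)|\big\}\le8\zeta\mathcal E+C\mathcal E_0 .
\]
By Lemma~\ref{lem:scalar}, the sums $\sum_{j\notin S}h_jg_j$ and $\sum_{j\notin S}P_j(x_j)$ are both at least $\lambda\|h_U\|_1/4-\mathcal E_0$. The second is at most $16\mathcal E$. Now
\[
F(x)-F(\theta)=h^\T Mh-2\xi^\T h+\sum_j\{P_j(x_j)-P_j(\theta_j)\},
\]
and $h^\T Mh\le\|h\|^2+2\Gamma|h|_k^2$. With \eqref{eq:maurey} and $16\zeta=\phi/32$, these bounds give
\begin{align}
\phi\mathcal E/32-C\mathcal E_0&\le F(x)-F(\theta)\le C(\mathcal E+\mathcal E_0),\label{eq:two}\\
\phi\mathcal E/32-C\mathcal E_0&\le h^\T(Mh+g-\xi).\label{eq:grad}
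\end{align}

Take $x=x^{t+1}$, $\Delta=x^{t+1}-x^t$ and $\delta_t=F(x^t)-F(x^{t+1})$. By \eqref{eq:descent}, $\|\Delta\|^2\le C\lambda^2\delta_t$. By \eqref{eq:descent}, \eqref{eq:sub} and the Cauchy--Schwarz inequality, $\|\Delta\|_1^2\le Ck\lambda^2\delta_t$. The update \eqref{eq:seq} says that $Mh+g-\xi=L^\T\Delta$. So the right side of \eqref{eq:grad} is at most $\Gamma|h|_k|\Delta|_k\le C\lambda(\mathcal E\delta_t)^{1/2}$. Thus $\mathcal E\le C(\lambda^2\delta_t+\mathcal E_0)$, and \eqref{eq:two} gives
\[
F(x^{t+1})-F(\theta)-C\mathcal E_0\le C\lambda^2\{F(x^t)-F(x^{t+1})\}.
\]
The positive part of the left side therefore shrinks by a factor $C\lambda^2/(1+C\lambda^2)$ in each sweep. The lower bound in \eqref{eq:two} gives \eqref{eq:rate}.

Now let $\bar w=0$ and $\nu\le p^{-4}$. Start the iteration at any fixed point in the sublevel set. Then \eqref{eq:rate} gives $\|h\|_1^2\le C\lambda^2p^2\nu\le1$ at that point. Since $|M_{jl}|\le1$, the point lies in the box
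\[
\{x:|\eta_j^{-1}(x_j)-\theta_j-\xi_j|\le1\text{ for all }j\}.
\]
On this box, $|z_j|\ge2\lambda$ on $S$ and $|z_j|\le\lambda/2$ off $S$, which gives the claim about $\alpha_j$. Half the Hessian of $F$ is $M+\diag(1/\eta_j'-1)$. By Lemma~\ref{lem:scalar}(b), its quadratic form on the box is at least
\[
(\phi/2-2\nu)\|u_S\|^2+(\nu^{-1}-1-p)\|u_{S^c}\|^2 .
\]
So $F$ is strictly convex there, and the sublevel set contains at most one fixed point. That set is compact by \eqref{eq:two}, so it contains a global minimizer. Finally $\Delta\to0$, so every limit point of the iterates is a fixed point.
\end{proof}

The next argument follows the analysis of iterative hard thresholding by \citet{bd}.

\begin{proposition}\label{prop:par}
Let $\phi=1/2$, $2s\le k\le p$ and $\|M-I\|_{(k)}\le1/30$. Let $\bar w+p\nu\le ck$ for a small absolute constant $c$. If $|h^0|_k\le\lambda\sqrt k$, the parallel iterates satisfy
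\[
|h^t|_k\le2^{-t}\lambda\sqrt k+24\lambda\sqrt{\bar w}+4p\nu/\sqrt k .
\]
If also $\bar w=0$, $\lambda^2\ge16\log p$, and $x^*$ is a fixed point with $\|x^*-\theta\|_1\le1$, then $x^t\to x^*$.
\end{proposition}

\begin{proof}
Suppose that $|h^t|_k\le\lambda\sqrt k$, and put $d=(M-I)h^t$, so that $x^{t+1}=\eta(\theta+\xi-d)$. For every set $J$ of size at most $k$ we have $\|d_J\|\le|h^t|_k/30$. So fewer than $k/4$ coordinates have $|d_j|>\lambda/4$. Let $J$ consist of these coordinates, of $S$, and of the exceptional coordinates; then $|J|\le k$.

Lemma~\ref{lem:scalar} gives three bounds. Off $J$, $|h_j^{t+1}|\le\nu$. For non-exceptional $j\in J$, $|h_j^{t+1}|\le2|d_j|+\nu$. For exceptional $j$, $|h_j^{t+1}|\le|d_j|+6\lambda$. Hence
\[
|h^{t+1}|_k\le\tfrac12|h^t|_k+12\lambda\sqrt{\bar w}+2p\nu/\sqrt k\le\lambda\sqrt k ,
\]
and the first claim follows by induction.

Under the additional hypotheses, $\|h^t\|_1\le1$ for all large $t$. On the convex set $\{\|x-\theta\|_1\le1\}$, the Jacobian of \eqref{eq:par} is $-\diag(\eta_j')(M-I)$, with $\eta_j'\le2$ on $S$ and $\eta_j'\le\nu$ off $S$. Its norm with respect to $|\cdot|_k$ is at most $(4+2p\nu)/30<1/2$. So $x^t\to x^*$.
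\end{proof}

We use standard facts about Gaussian matrices \citep{bs,ver}. For an $a\times a'$ standard Gaussian matrix with $a\ge a'$,
\begin{equation}\label{eq:sv}
\text{all singular values lie within }\sqrt{a'}+u\text{ of }\sqrt a,\text{ with probability at least }1-2e^{-u^2/2}.
\end{equation}
If $p/n\to\kappa$, the spectral distribution of $X^\T X/n$ converges to the Marchenko--Pastur law, and its extreme nonzero eigenvalues converge to $(1\pm\sqrt\kappa)^2$.

\begin{lemma}\label{lem:random}
Let Assumption~\ref{ass} hold and $\log p\asymp\log n$. Put $\varepsilon_k=k\log(ep/k)/n$. Each of the following holds with high probability.
\begin{enumerate}
\item[(a)] $\max_j|a_j/n-1|=o(1)$, $\|Y\|^2=(1+o(1))n(1+R)$, $\|\beta^\circ-\beta^*\|\le C$, and $\|\theta\|^2\le4nR+Cn$.
\item[(b)] $\|\beta^\circ-\beta^*\|_\infty\le C(\ell/n)^{1/2}$ and $\|\xi\|_\infty\le2(\log p)^{1/2}$. For each fixed $\zeta>0$, at most $p^{1-c}$ coordinates have $|\xi_j|>\zeta\lambda$.
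\item[(c)] $\|L\|_{(k)}\le C(\varepsilon_k^{1/2}+\varepsilon_k)$, with $C$ absolute. With $k\log(ep)/n$ in place of $\varepsilon_k$, this holds for all orders at once.
\item[(d)] If $k=o(n)$ and $\varepsilon_k\le\varepsilon$ for a constant $\varepsilon$, then $u^\T Mu\ge ce^{-2\varepsilon}\|u\|^2$ for all $k$-sparse $u$, with $c$ absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims of (a) follow from concentration of $\chi^2$ variables. By \eqref{eq:sv}, $X_S^\T X_S\succeq cnI$. We have
\[
\beta_S^\circ-\beta_S^*=(X_S^\T X_S+\tau I)^{-1}(X_S^\T\epsilon-\tau\beta_S^*).
\]
Given $X_S$, this vector is Gaussian, with covariance at most $(C/n)I$ and mean of norm $O(n^{-1/2})$. This gives the claims about $\beta^\circ$ and $\theta$. The residual $r^\circ=Y-X\beta^\circ=\tau(X_SX_S^\T+\tau I)^{-1}Y$ has norm at most $\|\epsilon\|+O(1)$ and is independent of the null columns. Since $\xi_j=X_j^\T r^\circ/a_j^{1/2}$ off $S$, Gaussian tail bounds and Markov's inequality finish (b).

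For (c), fix unit vectors $u,v$. The sum $\sum_{j>l}u_jv_lX_j^\T X_l$ consists of $n$ independent centered Gaussian quadratic forms, one for each row, each with coefficient matrix of Frobenius norm at most one. By Bernstein's inequality, it exceeds $n\delta$ in absolute value with probability at most $2e^{-cn\min(\delta,\delta^2)}$. Take a union bound over $\{\binom pk9^k\}^2$ pairs of net points, and rescale by $D^{-1/2}$. For uniformity in the order, also take a union over the at most $p^{2k}$ relative orders of the two supports.

For (d), a fixed unit vector satisfies $\mathbb P(\|Xu\|^2\le\delta n)\le(e\delta)^{n/2}$. For $\delta=e^{-2\varepsilon-2}$, this is $e^{-n\varepsilon-n/2}$. A net of the $k$-sparse unit vectors with any fixed mesh has $e^{n\varepsilon+o(n)}$ points. By (c), $\|Xu\|\le C(\varepsilon)\sqrt n\|u\|$ for $k$-sparse $u$. So a fine enough mesh extends the lower bound from the net to all such vectors.
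\end{proof}

The last lemma shows that a force which always points toward zero cannot add much $2$-variation to a path. The quantity bounded in \eqref{eq:trunc} is a truncated variation in the sense of \citet{loc}.

\begin{lemma}\label{lem:path}
Let $x(t)=\omega(t)-\Phi(t)$, $t=0,\dots,N$, be real sequences. Suppose that whenever $\Phi(t)\ne\Phi(t-1)$, the increment $\Phi(t)-\Phi(t-1)$ has the sign of $x(t)$, and both it and $x(t)$ are at most $W$ in absolute value. Then
\[
\qv(\Phi)^2\le C\log(N+2)\{W^2+\qv(\omega)^2\},
\]
with $C$ absolute.
\end{lemma}

\begin{proof}
The first nonzero increment of $\Phi$ contributes at most $W$ to $\qv(\Phi)$. Starting just after it, we may assume that $|x(0)|\le W$. Put $v=W+\qv(\omega)$.

For $\delta>0$, let $\omega_\delta$ start at $\omega(0)$ and stay constant, except that it is reset to $\omega$ whenever it would differ from $\omega$ by more than $\delta$. Its jumps exceed $\delta$ and are increments of $\omega$, so its total variation is at most $v^2/\delta$. Put $x_\delta=\omega_\delta-\Phi$, which is within $\delta$ of $x$.

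If $x_\delta(t)>\delta$, then $x(t)>0$, and so $\Phi(t)\ge\Phi(t-1)$. Each upward step of $(x_\delta-\delta)_+$ is therefore bounded by the corresponding step of $\omega_\delta$. This sequence is nonnegative and starts at a value of at most $v$, so its total variation is at most $v+2v^2/\delta$. The same holds for $(-x_\delta-\delta)_+$. The difference of the two sequences is within $2\delta$ of $x$. Hence the increments $d_i$ of $x$ along any increasing sequence of times satisfy
\begin{equation}\label{eq:trunc}
\sum_i(|d_i|-4\delta)_+\le2v+4v^2/\delta .
\end{equation}
Taking $\delta=v$ shows that $|d_i|\le10v$. Integrating \eqref{eq:trunc} over $v/\sqrt N\le\delta\le3v$ then gives
\[
\frac18\sum_i\big(|d_i|-4v/\sqrt N\big)_+^2\le6v^2+4v^2\log(3\sqrt N).
\]
There are at most $N$ increments, so $\sum_id_i^2\le Cv^2\log(N+2)$. The result follows because $\Phi=\omega-x$.
\end{proof}

\end{document}
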